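\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tg}{\tilde{\gamma}}
\newcommand{\dto}{\overset{d}{\to}}

\begin{document}

\title[Sensitivity Value of Matched Sets]{On the Sensitivity Value of General Matched Studies at All Significance Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The sensitivity value of an observational study is the amount of hidden bias at which its finding stops being significant. Zhao proved that it is asymptotically normal for matched pairs and a fixed significance level, and left the case of multiple controls open. We find the distribution of the exact sensitivity value for general matched sets, including multiple controls and full matching, by one approximation that is uniform over all levels $\alpha\le1/2$, however small. For $I$ independent sets with bounded scores its error has the optimal order $I^{-1/2}$. At a fixed level, the limit is normal if and only if the worst-case expectation is differentiable at the design sensitivity. This can fail already for Wilcoxon's test with three controls. Normality always returns when the level tends to zero subexponentially, and it holds at all but countably many exponential rates. The results give the power of a sensitivity analysis after any Bonferroni correction.
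\end{abstract}

\section{Introduction}
\label{sec:intro}

Matching removes differences in observed covariates, so a matched comparison can still be challenged by naming a covariate that was not observed. In the model of \citet[Chapter 4]{rosenbaum2002}, such a covariate may change the odds of treatment within a matched set by a factor of at most $\Gamma$. The \emph{sensitivity value} $\Gamma^*_\alpha$ is the value of $\Gamma$ at which the largest possible $p$-value reaches $\alpha$. For $I$ matched pairs and fixed $\alpha$, \citet[Theorem 1]{zhao2019} showed that $\kappa^*_\alpha=\Gamma^*_\alpha/(1+\Gamma^*_\alpha)$ satisfies
\begin{equation}\label{eq:zhao}
\sqrt I(\kappa^*_\alpha-\mu)+z_\alpha\sigma_q\sqrt{\mu(1-\mu)}\dto \mathrm N(0,\sigma^2).
\end{equation}
Here $\mu$ and $\sigma^2/I$ are the asymptotic mean and variance of the test statistic, $\sigma_q^2$ is the second moment of its normalized scores, and $z_\alpha=\bar\Phi^{-1}(\alpha)$ with $\bar\Phi=1-\Phi$.

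Both restrictions matter in practice. A study that screens thousands of outcomes tests each at a tiny level, where the normal approximation to the $p$-value behind \eqref{eq:zhao} is unreliable. A study with several controls per treated subject has no single worst-case null distribution. Zhao posed the second case as an open problem and reported a preliminary simulation suggesting that the limit stays normal.

An example shows what can happen. Match each treated subject to three controls. Suppose control outcomes have a continuous distribution function $F$, treated outcomes have distribution function $F^2$, all independently, and use the stratified Wilcoxon test. We will see that for fixed $\alpha<1/2$, with $z=z_\alpha$ and $N$ standard normal,
\begin{equation}\label{eq:example}
\sqrt I(\Gamma^*_\alpha-3)\dto
\begin{cases}
8(N-z), & N\le z/2,\\
-2z^2/N, & z/2<N<z/\sqrt3,\\
6N-4\sqrt3\,z, & N\ge z/\sqrt3 .
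\end{cases}
\end{equation}
This limit is not normal. If instead $\alpha=0.05/I$, the same sensitivity value, suitably centered, has the limit $\mathrm N(0,64)$.

The goal of this paper is a distribution theory that covers all of these situations. Theorem~\ref{thm:uniform} approximates the distribution function of the exact sensitivity value for general matched sets, uniformly in $\alpha$, and gives the optimal error rate for bounded independent scores. Theorem~\ref{thm:limits} extracts the limit laws for fixed, subexponential and exponential levels. Equation \eqref{eq:zhao} is the special case of pairs and a fixed level.

The closest later work is by \citet{bekerman2024}. For pairs and a fixed level they refine \eqref{eq:zhao} to an Edgeworth expansion, assuming one for the test statistic, and they extend their screening method to multiple controls. Their expansion is finer than our approximation in that paired, fixed-level setting. Beyond pairs, sensitivity analyses usually rely on the separable normal approximation of \citet{gastwirth2000}, and \citet{rosenbaum2018} shows how to guard against its being liberal. Our results concern the exact bound, and in the example above the two have different limits. The exponential decay rate of the worst-case $p$-value was studied by \citet{rosenbaum2015,rosenbaum2024} and \citet{heng2024}. That rate locates the sensitivity value at exponentially small levels but does not give its fluctuations. For ordinary tests, \citet{lambert1982} obtained the fluctuations of the log $p$-value and used them to approximate power; Theorem~\ref{thm:limits}(c) is a counterpart of their result. The general principle that a nonunique optimizer produces a non-normal limit is familiar from stochastic programming \citep{shapiro1991}. To our knowledge, the uniform approximation, the non-normal laws and the criterion for normality of the sensitivity value are new.

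Sections~\ref{sec:review} and \ref{sec:def} review the model and define the sensitivity value. Section~\ref{sec:dist} states the main results. Sections~\ref{sec:stat} and \ref{sec:outcomes} apply them to common test statistics and to studies with many outcomes, and Section~\ref{sec:disc} discusses their limits. Proofs are in the appendix.

\section{Review: Sensitivity Analysis}
\label{sec:review}

There are $I$ matched sets. Set $i$ has $n_i$ subjects, of whom $m_i$ are treated, and $Z_i\in\{0,1\}^{n_i}$ records who they are. We assume
\[
1\le\min(m_i,n_i-m_i)\le M
\]
for a constant $M$. The sizes $n_i$ need not be bounded, and $M=1$ covers pairs, multiple controls and full matching. Each subject receives a score $q_{ij}$, computed from the outcomes and hence fixed under Fisher's sharp null. Number the subjects so that $q_{i1}\le\dots\le q_{in_i}$. The test statistic is
\[
T=\frac1I\sum_{i=1}^I q_i^\top Z_i .
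\]
Call $x_i=(n_i,m_i,q_i)$ the \emph{type} of set $i$. For a type $x=(n,m,q)$, let $\Omega=\{\zeta\in\{0,1\}^n:\sum_j\zeta_j=m\}$ and $b(x)=\max_{\zeta\in\Omega}|q^\top\zeta|$.

Write $\gamma=\log\Gamma$. In Rosenbaum's model, assignments in different sets are independent given the potential outcomes, covariates and matching, and $Z_i=\zeta$ has probability proportional to $\exp(\gamma u_i^\top\zeta)$ for an unknown $u_i\in[0,1]^{n_i}$. Let $u^{(l)}$ consist of $l$ zeros followed by $n-l$ ones, $1\le l<n$. For $\ell=(l_1,\dots,l_I)$, let $\PP_{\gamma,\ell}$ be the model with $u_i=u^{(l_i)}$, and let $\bar T$ be the statistic recomputed from an assignment drawn from it. For $\gamma\ge0$, the exact upper bound on the $p$-value is
\begin{equation}\label{eq:pbar}
\bar p_\gamma=\max_\ell\PP_{\gamma,\ell}(\bar T\ge T);
\end{equation}
see \citet{rosenbaum1990} or Lemma~\ref{lem:basic} below. For pairs there is only one $\ell$. Otherwise the number of candidates is exponential in $I$, and the maximizer depends on $\gamma$ and $T$.

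\section{Definition of sensitivity value}
\label{sec:def}

We use \eqref{eq:pbar} to define $\bar p_\gamma$ for all real $\gamma$. It is continuous and nondecreasing.

\begin{definition}
The \emph{log sensitivity value} is $\gamma^*_\alpha=\inf\{\gamma\in\mathbb R:\bar p_\gamma\ge\alpha\}\in[-\infty,\infty]$, and $\Gamma^*_\alpha=\exp(\gamma^*_\alpha)$.
\end{definition}

Thus $\gamma^*_\alpha>\gamma$ exactly when $\bar p_\gamma<\alpha$. The value reported in practice is $\max(\Gamma^*_\alpha,1)$. For pairs, $\Gamma^*_\alpha$ is Zhao's untruncated sensitivity value. For larger sets, values below $1$ are only a convenient continuation.

For one set of type $x$ with $u=u^{(l)}$, define
\[
k_l(\theta,\gamma;x)=\log\EE_{\gamma,l}\,e^{\theta q^\top Z},\qquad
h_l=k_l/\theta,\qquad h=\max_{1\le l<n}h_l,
\]
where $h_l(0,\gamma;x)=\EE_{\gamma,l}\,q^\top Z$ by continuity. Let $G_I$ be the empirical distribution of the types and $G$ its limit, as in Assumption~\ref{as:types} below. Writing $Gf=\int f\,dG$, put
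\[
H_I(\theta,\gamma)=G_Ih(\theta,\gamma;\cdot),\qquad H(\theta,\gamma)=Gh(\theta,\gamma;\cdot).
\]
Then $H(0,\gamma)$ is the limiting worst-case expectation of the statistic. Its worst-case critical value at level $\alpha$ will be described by $Q(\gamma,z_\alpha/\sqrt I)$, where
\begin{equation}\label{eq:Q}
Q(\gamma,s)=
\begin{cases}
\inf_{\theta>0}\{H(\theta,\gamma)+s^2/(2\theta)\}, & s>0,\\
H(0,\gamma), & s=0,\\
\sup_{\theta<0}\{H(\theta,\gamma)+s^2/(2\theta)\}, & s<0.
\end{cases}
\end{equation}
The first line is an inverted Chernoff bound, known as the entropic value-at-risk \citep{ahmadi2012}, with $z_\alpha^2/2$ in place of $\log(1/\alpha)$. The last line is needed only for $\alpha>1/2$.

\section{Distribution of sensitivity value}
\label{sec:dist}

\subsection{A uniform approximation}

From now on $\PP$ is the distribution that generates the data. It may involve a treatment effect, hidden bias, or both. We make one assumption on the scores and one on the statistic. Section~\ref{sec:stat} verifies them for standard tests.

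\begin{assumption}\label{as:types}
There is a law $G$ with $Gb^2<\infty$ and $G(q_1<q_n)>0$ such that $G_If\to Gf$ in probability whenever $f$ is continuous and $|f|/(1+b^2)$ is bounded.
\end{assumption}

\begin{assumption}\label{as:clt}
There are numbers $\mu$ and $\tg$ with $H(0,\tg)=\mu$ such that
\[
W_I(\theta,\gamma)=\sqrt I\,\big[\{T-H_I(\theta,\gamma)\}-\{\mu-H(\theta,\gamma)\}\big]
\]
converges weakly, in the uniform norm on each compact rectangle, to a continuous centered Gaussian process with variance $\sigma^2(\theta,\gamma)>0$.
\end{assumption}

The number $e^{\tg}$ is the design sensitivity \citep{rosenbaum2004}. Define
\[
\Lambda(\gamma)=\max_{\theta\ge0}\theta\{\mu-H(\theta,\gamma)\},
\qquad
\sigma_\gamma=\sigma\big(\theta_\gamma,\min(\gamma,\tg)\big),
\]
where $\theta_\gamma$ is the unique maximizer. Both $\Lambda$ and $\theta_\gamma$ are continuous and vanish for $\gamma\ge\tg$, and $\Lambda$ is strictly decreasing on $(-\infty,\tg]$.

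\begin{theorem}\label{thm:uniform}
Under Assumptions~\ref{as:types} and \ref{as:clt}, for every $\gamma_0\in\mathbb R$ and $\alpha_0<1$,
\begin{equation}\label{eq:uniform}
\sup_{0<\alpha\le\alpha_0}\ \sup_{\gamma\ge\gamma_0}\
\left|\PP(\gamma^*_\alpha>\gamma)-\Phi\left(\frac{\sqrt I\,\{\mu-Q(\gamma,z_\alpha/\sqrt I)\}}{\sigma_\gamma}\right)\right|\to0 .
\end{equation}
If the $(x_i,Z_i)$ are i.i.d., $b(x_i)$ is bounded and $\alpha_0=1/2$, the left side is $O(I^{-1/2})$.
\end{theorem}

There is no lower bound on $\alpha$ and no smoothness condition on $H$. The rate cannot be improved. For the sign test, $\gamma^*_\alpha$ is a function of a binomial count and has atoms of order $I^{-1/2}$, whereas the approximation is continuous in $\gamma$.

\subsection{Limit laws}

The approximation \eqref{eq:uniform} need not be a normal distribution in $\gamma$, because several confounders may tie for the worst case. For $\eta=(\theta,\gamma)$, let $L(\eta;x)$ be the set of $l$ that maximize $h_l(\eta;x)$. Define
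\[
\cD(\eta)=\Big\{G\sum_l\pi_l\,\big(2\partial_\theta h_l(\eta),\ \partial_\gamma h_l(\eta)\big)\Big\},
\]
where $\pi(x)$ ranges over measurable probability vectors supported on $L(\eta;x)$. This is a compact convex subset of $(0,\infty)^2$, whose points we write as $(v,a)$. Put $\cD_0=\cD(0,\tg)$ and $\sigma=\sigma(0,\tg)$. At $\theta=0$,
\[
2\partial_\theta h_l=\Var_{\gamma,l}(q^\top Z),\qquad \partial_\gamma h_l=\Cov_{\gamma,l}(u^{(l)\top}Z,\,q^\top Z).
\]
So $\cD_0$ lists the null variances $v$, and the slopes $a$ of the null mean, over all ways of breaking ties at the design sensitivity. For levels $\alpha_I\to0$, let $\tg_I<\tg$ solve $\Lambda(\tg_I)=z_{\alpha_I}^2/(2I)$.

\begin{theorem}\label{thm:limits}
Suppose Assumptions~\ref{as:types} and \ref{as:clt} hold, and let $N$ be standard normal.

\emph{(a) Fixed level.} For $0<\alpha<1$,
\begin{equation}\label{eq:fixed}
\sqrt I(\gamma^*_\alpha-\tg)\dto\min_{(v,a)\in\cD_0}\frac{\sigma N-z_\alpha\sqrt v}{a}.
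\end{equation}
The limit is normal if and only if $H(0,\cdot)$ is differentiable at $\tg$, that is, if and only if $a$ is constant on $\cD_0$. If $\cD_0$ is a single point, the process convergence in Assumption~\ref{as:clt} can be replaced by $W_I(0,\tg)\dto\mathrm N(0,\sigma^2)$.

\emph{(b) Subexponential levels.} The ratio $\sqrt v/a$ has a unique maximizer $(v_*,a_*)$ on $\cD_0$. If $\alpha_I\to0$ and $\log(1/\alpha_I)=o(I)$, then
\[
\sqrt I(\gamma^*_{\alpha_I}-\tg_I)\dto\mathrm N(0,\sigma^2/a_*^2).
\]

\emph{(c) Exponential levels.} Suppose $I^{-1}\log(1/\alpha_I)\to r=\Lambda(\gamma_r)$ for some $\gamma_r<\tg$. The one-sided derivatives $\Lambda'(\gamma_r\pm)$ exist and are negative. Put $a_\pm=-\Lambda'(\gamma_r\pm)/\theta_{\gamma_r}$. If $a_+=a_-$, which holds for all but countably many $r$ and always holds for pairs, then
\[
\sqrt I(\gamma^*_{\alpha_I}-\tg_I)\dto\mathrm N(0,\sigma_{\gamma_r}^2/a_+^2).
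\]
Whether or not $a_+=a_-$, if $\alpha_I=e^{-rI}$ then $\sqrt I(\gamma^*_{\alpha_I}-\gamma_r)\dto\sigma_{\gamma_r}\min(N/a_+,N/a_-)$.
\end{theorem}

To recover \eqref{eq:zhao}, give pair $i$ the scores $(0,q_i)$, normalized so that the $q_i$ average to $1$. With $\kappa=e^\gamma/(1+e^\gamma)$ we have $H_I(0,\gamma)=H(0,\gamma)=\kappa$, so $W_I(0,\tg)=\sqrt I(T-\mu)$. The set $\cD_0$ is the single point $\big(\sigma_q^2\mu(1-\mu),\,\mu(1-\mu)\big)$. Part (a) and the delta method now give \eqref{eq:zhao} under Assumption~\ref{as:types} and Zhao's own hypothesis on $T$.

\subsection{Power of sensitivity analysis}

The probability $\PP(\gamma^*_\alpha>\gamma)$ is the power of the exact sensitivity analysis at bias $e^\gamma$ and level $\alpha$. Theorem~\ref{thm:uniform} is therefore a power formula that holds simultaneously for every bias and level. It needs only one-dimensional optimizations over $\theta$. The variance in it is that of $T-H_I$, not of $T$, because the worst-case null distribution is itself computed from the data. For normalized pairs at $\theta=0$ the two variances coincide, which is why the distinction does not appear in \eqref{eq:zhao}.

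\section{Selecting test statistics}
\label{sec:stat}

\begin{proposition}\label{prop:classes}
The convergence statements in Assumptions~\ref{as:types} and \ref{as:clt} hold in each of the following cases.
\begin{enumerate}
\item[(i)] The $(x_i,Z_i)$ are i.i.d.\ with $\EE\,b(x_i)^2<\infty$. Then $\mu=\EE\,q_i^\top Z_i$ and $\sigma^2(\eta)=\Var\{q_i^\top Z_i-h(\eta;x_i)\}$.
\item[(ii)] The scores are $q_i=\psi\{\mathrm{rank}(V_i)/(I+1)\}\,\varphi_i$, where $\psi\ge0$ is continuously differentiable on $[0,1]$, the $(n_i,m_i,\varphi_i,Z_i,V_i)$ are i.i.d., $(n_i,m_i,\varphi_i)$ takes finitely many values, and $V_i$ has a continuous distribution. The variance is given in \eqref{eq:rankvar}.
\end{enumerate}
\end{proposition}

The remaining requirements are nondegeneracy conditions. In particular, $\tg\ge0$ exists whenever $H(0,0)\le\mu<G\max_\zeta q^\top\zeta$. Case (i) includes the mean difference, $M$-statistics with a fixed scale, and the Mantel--Haenszel and stratified Wilcoxon statistics. Case (ii) includes Wilcoxon's signed rank statistic, Quade's statistic, and weighted rank statistics with smooth weights \citep{rosenbaum2024}.

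In the usual designs the criterion for normality is explicit.

\begin{corollary}\label{cor:ties}
In Theorem~\ref{thm:limits}(a), let $M=1$ and $\tg>0$. The limit is normal if and only if, for $G$-almost every type with $q_1<q_n$, the worst-case expectation $h(0,\tg;x)$ is not one of the attainable values $q^\top\zeta$, $\zeta\in\Omega$.
\end{corollary}

For the stratified Wilcoxon test with one treated subject and $n-1$ controls, the limit is thus non-normal exactly when the expected rank of the treated subject is an integer $j$ with $(n+1)/2<j<n$, among alternatives with $\tg>0$.

We can now verify \eqref{eq:example}. There $q=(1,2,3,4)$, and the treated subject has rank $j$ with probability
\[
\int_0^1\binom3{j-1}t^{j-1}(1-t)^{4-j}\,2t\,dt=\frac j{10}.
\]
Hence $\mu=3$ and $\sigma=1$. At $\Gamma=3$ the candidate null distributions are
\[
(1,3,3,3)/10,\qquad(1,1,3,3)/8,\qquad(1,1,1,3)/6,
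\]
with means $2.8$, $3$ and $3$. So the design sensitivity is $3$ and the last two candidates tie. Their values of $(v,a)$ are $(1,3/8)$ and $(4/3,1/2)$, which gives $\cD_0=\{(v,3v/8):1\le v\le4/3\}$. By \eqref{eq:fixed},
\[
\sqrt I(\Gamma^*_\alpha-3)\dto8\min_{1\le v\le4/3}\frac{N-z\sqrt v}{v}.
\]
Minimizing this quadratic in $v^{-1/2}$ gives \eqref{eq:example}. In part (b), $a_*=3/8$, which gives the variance $3^2/a_*^2=64$ on the scale of $\Gamma$.

In the middle piece of \eqref{eq:example}, the worst case uses different confounders in sets with identical scores. The separable approximation instead switches all sets at once, from the second candidate to the third, at $\Gamma=3$. Its sensitivity value, centered and scaled in the same way, has limiting distribution function $\Phi(t/8+z)$ for $t<0$ and $\Phi(t/6+2z/\sqrt3)$ for $t\ge0$. This law has an atom at zero, so it is neither normal nor equal to \eqref{eq:example}.

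\section{Selecting outcomes}
\label{sec:outcomes}

When many outcomes are screened, $\log(1/\alpha)$ is essentially the logarithm of their number. The next result says how large that number can be before the centering in \eqref{eq:zhao} fails.

\begin{corollary}\label{cor:pairs}
Under Assumptions~\ref{as:types} and \ref{as:clt}, consider pairs with scores $(0,q)$, where $Gq=1$, $\nu_2=Gq^2=\sigma_q^2$ and $\nu_3=Gq^3<\infty$. Let $\alpha_I\to0$ with $s=z_{\alpha_I}/\sqrt I\to0$. Then $\sqrt I(\kappa^*_{\alpha_I}-\tilde\kappa_I)\dto\mathrm N(0,\sigma^2)$, where
\begin{equation}\label{eq:center}
\tilde\kappa_I=\frac{e^{\tg_I}}{1+e^{\tg_I}}=\mu-s\sqrt{\nu_2\mu(1-\mu)}+(1-2\mu)\Big(\frac{\nu_2}2-\frac{\nu_3}{6\nu_2}\Big)s^2+o(s^2).
\end{equation}
If $\mu\ne1/2$ and $\nu_3\ne3\nu_2^2$, then \eqref{eq:zhao} holds along $\alpha_I$ if and only if $\log(1/\alpha_I)=o(\sqrt I)$.
\end{corollary}

For the signed rank test, $\nu_2=4/3$ and $\nu_3=2$, so the coefficient of $s^2$ is $5(1-2\mu)/12$. \citet[Section 4.1]{zhao2019} also proposed a refined centering for small $\alpha$, without claiming it as a limit theorem. Its expansion contains the term $\nu_2/2$ of \eqref{eq:center} but not the skewness term $\nu_3/(6\nu_2)$, so for $\mu\neq1/2$ it fails at the same threshold. The centering $\tg_I$ remains correct through the exponential range.

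\section{Discussion}
\label{sec:disc}

For a given score distribution $G$, the function $H(0,\cdot)$ has at most countably many corners. So the normality suggested by Zhao's simulation is the typical case, and Theorem~\ref{thm:limits} identifies the exceptions exactly. The formula \eqref{eq:uniform} applies without knowing which case one is in.

Three limitations remain. Assumption~\ref{as:types} asks for convergence of the score distribution, which is somewhat more than the convergence of its second moment used in \eqref{eq:zhao}. The rate $I^{-1/2}$ is proved only for bounded i.i.d.\ scores. Finally, we do not treat strata in which both the treated and control groups grow with $I$.

\appendix
\section{Proofs}

Throughout, $C$ denotes constants that do not depend on $I$, $\alpha$ or $\gamma$, and primes on $k$, $K$ and $\chi$ denote derivatives in $\theta$.

\subsection{Two lemmas}

\begin{lemma}\label{lem:basic}
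\emph{(i)} The function $\bar p_\gamma$ is continuous and nondecreasing. For $\gamma\ge0$ it is the largest tail probability over all $u_i\in[0,1]^{n_i}$.

\emph{(ii)} The $h_l$ are smooth, and
\[
|h_l|\le b,\qquad 0\le k_l''\le b^2,\qquad \partial_\theta h_l=\int_0^1t\,k_l''(t\theta,\gamma)\,dt,\qquad 0\le\partial_\gamma h_l\le Mb .
\]
If $q_1<q_n$, then $k''_l$ and $\partial_\gamma h_l$ are strictly positive.
\end{lemma}

\begin{proof}
(i) Take $u=u^{(l)}$. Given $u^\top Z$, the assignment is uniform. Moving the treatment from a random treated subject with $u_j=0$ to a random untreated subject with $u_j=1$ gives the uniform law for the next value of $u^\top Z$, and does not decrease $q^\top Z$. Since $u^\top Z$ has a monotone likelihood ratio in $\gamma$, the variable $q^\top Z$ increases stochastically with $\gamma$. Continuity is clear.

Now let $\gamma\ge0$. A tail probability is a ratio of functions affine in each $e^{\gamma u_{ij}}$, so a binary $u$ maximizes it. If $j<j'$, $u_{ij}=1$ and $u_{ij'}=0$, swapping these entries preserves the normalizing constant and moves mass to assignments with no smaller score. A constant $u_i$ gives the same law as $\gamma=0$, and so is dominated.

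(ii) Tilt the law of $Z$ by $e^{\theta q^\top Z}$. Then $k_l'$ and $k_l''$ are the mean and variance of $q^\top Z$, and $\partial_\gamma k'_l=\Cov(u^\top Z,q^\top Z)$. The bounds follow from $h_l=\int_0^1k_l'(t\theta,\gamma)\,dt$, since $u^\top Z$ has range at most $M$. The tilted law has the form $\prod_jw_j^{\zeta_j}$, up to normalization. For $j\ne j'$, $\Cov(Z_j,Z_{j'})$ is a positive multiple of $e_{m-2}e_m-e_{m-1}^2$, where the $e$'s are elementary symmetric polynomials in the other weights. This is negative by Newton's inequality. As $\sum_jZ_j$ is constant,
\[
\Cov(u^\top Z,q^\top Z)=-\sum_{j<j'}\Cov(Z_j,Z_{j'})(u_j-u_{j'})(q_j-q_{j'}).
\]
Every term contributes a nonnegative amount, and the contribution of $(1,n)$ is positive if $q_1<q_n$.
\end{proof}

The next lemma is only a tool. It uses the classical combination of tilting and the Berry--Esseen theorem, as in \citet{talagrand1995} and \citet{fan2012}, and has the form of the binomial inequality of \citet{zubkov2013}. We make no attempt at good constants.

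\begin{lemma}\label{lem:tail}
Let $S$ be a sum of independent variables, each confined to an interval of length $B>0$, and let $\chi$ be its cumulant generating function. Suppose $\chi''(\theta)\ge49B^2$. Put $t=\chi'(\theta)$ and $w=\mathrm{sign}(\theta)\sqrt{2\{\theta t-\chi(\theta)\}}$. Then
\[
\PP(S\ge t+7B)<\bar\Phi(w)<\PP(S>t-7B).
\]
\end{lemma}

\begin{proof}
Replacing $S$ by $-S$ if necessary, assume $\theta\ge0$. Let $\tau^2=\chi''(\theta)$, $\beta=B/\tau$ and $\lambda=\theta\tau$. Since $|\chi'''|\le B\chi''$ and $w^2=2\int_0^\theta y\chi''(y)\,dy$, we have $\lambda e^{-\beta\lambda/2}\le w\le\lambda e^{\beta\lambda/2}$. The function
\[
J(\lambda)=\int_0^\infty e^{-\lambda y}\,d\Phi(y)=e^{\lambda^2/2}\bar\Phi(\lambda)
\]
decreases, and $\lambda J(\lambda)$ increases. Hence
\begin{equation}\label{eq:mills}
e^{-\beta\lambda/2}J(\lambda)\le e^{w^2/2}\bar\Phi(w)\le e^{\beta\lambda/2}J(\lambda).
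\end{equation}

Let $\tilde\EE$ be expectation after tilting by $e^{\theta S}$, and let $X=(S-t)/\tau$. For any event $A$, $e^{w^2/2}\PP(A)=\tilde\EE(e^{-\lambda X};A)$. By the Berry--Esseen theorem with constant $0.56$ \citep{shevtsova2010}, the tilted distribution functions of $X_\pm=X\pm\beta/2$ are within $\beta$ of $\Phi$. So a function with values in $[0,1]$ whose upper level sets are intervals has expectation within $2\beta$ of its normal expectation. Put $y=13\beta/2\le1$, so that $\Phi(y)-1/2>y/3>2\beta$. Then
\begin{align*}
e^{\beta\lambda/2}\,\tilde\EE(e^{-\lambda X};X\ge7\beta)&=\tilde\EE(e^{-\lambda X_-};X_-\ge y)\\
&\le J(\lambda)-e^{-\lambda y}\{\Phi(y)-\tfrac12-2\beta\}<J(\lambda),\\
e^{-\beta\lambda/2}\,\tilde\EE(e^{-\lambda X};X>-7\beta)&\ge\tilde\EE\{\min(1,e^{-\lambda X_+});X_+>-y\}\\
&\ge J(\lambda)+\Phi(y)-\tfrac12-2\beta>J(\lambda).
\end{align*}
Comparison with \eqref{eq:mills} finishes the proof.
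\end{proof}

\subsection{Proof of Theorem~\ref{thm:uniform}}

We may assume $\gamma_0<\tg$ and $\alpha_0\ge1/2$. Write $s=z_\alpha/\sqrt I$ and $s_0=z_{\alpha_0}/\sqrt I\le0$. Let $H_\ell=I^{-1}\sum_ih_{l_i}(\cdot\,;x_i)$, so that $H_I=\max_\ell H_\ell$. Define $Q_I$ and $Q_\ell$ by \eqref{eq:Q} with $H_I$ and $H_\ell$ in place of $H$. Put $K=\theta H$, $K_I=\theta H_I$ and $K_\ell=\theta H_\ell$.

\smallskip\noindent\emph{Step 1: localization.}
Let $\gamma_1=\tg+1$, and choose $\delta>0$ with $H(0,\gamma_1)>\mu+4\delta$. As $\theta\to\infty$, each $h_l$ increases to $\max_\zeta q^\top\zeta$. By this and Lemma~\ref{lem:basic}, there are $\bar\theta,c>0$ such that, with $\cB=[-\bar\theta,\bar\theta]\times[\gamma_0,\gamma_1]$,
\begin{equation}\label{eq:local}
G\min_lh_l(\bar\theta,\gamma_0)>\mu+4\delta,\qquad G\min_{l,\cB}k_l''>c,\qquad G\min_{l,\cB}\partial_\gamma h_l>c .
\end{equation}
Let $B=2\max_ib(x_i)$. Since $B^2/(4I)\le A/I+G_I(b^2-A)_+$ for every $A>0$, Assumption~\ref{as:types} gives $B=o_p(\sqrt I)$. It also gives $\sup_\cB|H_I-H|=o_p(1)$, by pointwise convergence and the Lipschitz bounds of Lemma~\ref{lem:basic}. Let $E_I$ be the event that \eqref{eq:local} holds for $G_I$ and
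\[
49B^2\le cI,\qquad G_Ib^2\le Gb^2+1,\qquad\sup_\cB|H_I-H|\le\delta .
\]
Then $\PP(E_I)\to1$. We work on $E_I$, with $I$ large. For $\gamma\in[\gamma_0,\gamma_1]$, both $K$ and $K_I$ are $c$-strongly convex on $[0,\bar\theta]$. On $\cB$, the functions $H$, $H_I$ and $H_\ell$ increase at rate at least $c/2$ in $\theta$ and $c$ in $\gamma$.

Since $0\le\partial_\theta h_l\le b^2/2$,
\begin{equation}\label{eq:Qcrude}
|Q(\gamma,s)-H(0,\gamma)|\le C|s|,
\end{equation}
and likewise for $Q_I$ and $Q_\ell$. The function $Q$ is Lipschitz in $\gamma$, and concave or convex in $s^2$ on each side of zero, so it is continuous. Until Step 5 we consider only the region
\[
\mathcal R=\{(\gamma,s):\gamma\ge\gamma_0,\ s\ge s_0,\ Q(\gamma,s)\le\mu+\delta\},
\]
on which $\gamma\le\gamma_1$.

Let $\theta^*$, $\hat\theta$ and $\theta_\ell$ be optimizers for $Q$, $Q_I$ and $Q_\ell$, all taken to be $0$ if $s=0$. They exist and lie in $(-\bar\theta,\bar\theta)$. For $s>0$, the first inequality in \eqref{eq:local} shows that all objectives exceed $\mu+4\delta$ when $\theta\ge\bar\theta$. This locates $\theta^*$, and then the others because $Q_\ell\le Q_I\le\mu+2\delta$. For $s<0$, each objective is at least $c\min(|\theta|,\bar\theta)/2$ below the corresponding mean, so \eqref{eq:Qcrude} and $|s|\le|s_0|$ apply. For either sign of $s$, this last comparison shows that all the optimizers are at most $C|s|$ in absolute value.

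\smallskip\noindent\emph{Step 2: the exact critical value.}
We claim that
\begin{equation}\label{eq:sandwich}
T\ge Q_I+8B/I\quad\Longrightarrow\quad\gamma^*_\alpha>\gamma\quad\Longrightarrow\quad T>Q_I-8B/I .
\end{equation}
Stationarity gives $K_\ell'(\theta_\ell)=Q_\ell$ and $\theta_\ell K_\ell'(\theta_\ell)-K_\ell(\theta_\ell)=s^2/2$. Lemma~\ref{lem:tail} for $S=I\bar T$ at $\theta_\ell$ therefore has $w=z_\alpha$, and
\[
\PP_{\gamma,\ell}(\bar T\ge Q_\ell+7B/I)<\alpha<\PP_{\gamma,\ell}(\bar T>Q_\ell-7B/I).
\]
Since $Q_\ell\le Q_I$ for all $\ell$, the first implication follows. For $s\le0$ we have $Q_I=\max_\ell Q_\ell$, which gives the second.

For $s>0$, we have $K_I(\theta)+s^2/2\ge\theta Q_I$ for $\theta\geq0$, with equality at $\hat\theta$. So $Q_I$ lies between the one-sided derivatives of $K_I$ at $\hat\theta$. These are the smallest and largest values of $K_\ell'(\hat\theta)$ among the $\ell$ with $K_\ell(\hat\theta)=K_I(\hat\theta)$. Pass from one extreme $\ell$ to the other, changing one set at a time. Each change preserves $K_\ell(\hat\theta)$ and moves $K_\ell'(\hat\theta)$ by at most $B/I$. Thus some such $\ell$ has $Q_I-B/I\le K_\ell'(\hat\theta)\le Q_I$. For this $\ell$,
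\[
\hat\theta K'_\ell(\hat\theta)-K_\ell(\hat\theta)\le\hat\theta Q_I-K_I(\hat\theta)=s^2/2 .
\]
So Lemma~\ref{lem:tail} at $\hat\theta$ has $w\le z_\alpha$ and gives $\PP_{\gamma,\ell}(\bar T>Q_I-8B/I)>\alpha$. This proves \eqref{eq:sandwich}.

\smallskip\noindent\emph{Step 3: linearization.}
Let $\Delta(\theta)=(H_I-H)(\theta,\gamma)$ and $y=\sqrt I(\mu-Q)$. Evaluating each objective at the other's optimizer shows that $Q_I-Q$ lies between $\Delta(\theta^*)$ and $\Delta(\hat\theta)$. Hence
\begin{equation}\label{eq:between}
\sqrt I(T-Q_I)-y\quad\text{lies between}\quad W_I(\theta^*,\gamma)\ \text{ and }\ W_I(\hat\theta,\gamma).
\end{equation}
For $s\le0$, $|\hat\theta-\theta^*|\le C/\sqrt I$. For $s>0$, $Q$ is a subgradient of $K$ at $\theta^*$. Strong convexity gives $K(\hat\theta)+s^2/2\ge\hat\theta Q+c(\hat\theta-\theta^*)^2/2$, and so
\[
\frac{c(\hat\theta-\theta^*)^2}{2\bar\theta}\le Q_I-Q-\Delta(\hat\theta)\le2\sup_\cB|H_I-H|.
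\]
Thus $\hat\theta-\theta^*=o_p(1)$ uniformly on $\mathcal R$.

By Assumption~\ref{as:clt}, $W_I$ is asymptotically equicontinuous on $\cB$. Along any convergent sequence of points it has a normal limit, so the distribution function of $W_I(\eta)/\sigma(\eta)$ converges to $\Phi$ uniformly in $\eta\in\cB$. With \eqref{eq:sandwich}, \eqref{eq:between} and $B=o_p(\sqrt I)$, this gives, uniformly on $\mathcal R$,
\begin{equation}\label{eq:almost}
\PP(\gamma^*_\alpha>\gamma)=\Phi\{y/\sigma(\theta^*,\gamma)\}+o(1).
\end{equation}

\smallskip\noindent\emph{Step 4: the variance.}
We claim that
\begin{equation}\label{eq:close}
|\theta^*-\theta_\gamma|+(\gamma-\tg)_+\le C(1+|y|)/\sqrt I .
\end{equation}
If $s\ge0$ and $\gamma\le\tg$, then $\theta^*$ and $\theta_\gamma$ maximize $\theta Q-K$ and $\theta\mu-K$ on $[0,\bar\theta]$. By strong convexity they differ by at most $|Q-\mu|/c$. If $s\ge0$ and $\gamma>\tg$, then $\theta_\gamma=0$ and
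\[
Q-\mu\ge H(\theta^*,\gamma)-H(0,\tg)\ge c\theta^*/2+c(\gamma-\tg).
\]
The case $s<0$ follows from $s=0$, using \eqref{eq:Qcrude} and $|\theta^*|\le C|s_0|$. Now $\sigma(\cdot)$ is continuous and positive on $\cB$, so
\begin{equation}\label{eq:swap}
\big|\Phi\{y/\sigma(\theta^*,\gamma)\}-\Phi(y/\sigma_\gamma)\big|\le C|y|e^{-y^2/C}\,|\sigma(\theta^*,\gamma)-\sigma_\gamma| .
\end{equation}
By \eqref{eq:close} this tends to zero uniformly. This proves \eqref{eq:uniform} on $\mathcal R$.

\smallskip\noindent\emph{Step 5: the remaining levels.}
Suppose $Q(\gamma,s)>\mu+\delta$. The segment from $(\gamma,s)$ to $(\gamma_0,s_0)$ contains a point where $Q=\mu+\delta$. The probability $\PP(\bar p_\gamma<\alpha)$ is nonincreasing in $\gamma$ and $s$, so it is at most its value at that point. Both terms in \eqref{eq:uniform} are therefore at most $\Phi(-\sqrt I\delta/C)$ plus the maximal error on $\mathcal R$.

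\smallskip\noindent\emph{Step 6: the rate.}
Assume the sets are i.i.d., $b$ is bounded and $s\ge0$. Hoeffding's inequality on a finite net of $\cB$ shows that $\PP(E_I^c)$ is exponentially small. Also $\sigma(\cdot)$ is Lipschitz, so \eqref{eq:swap} is $O(I^{-1/2})$. It remains to obtain this rate in \eqref{eq:almost}.

Let $s>0$. Write the subgradient $Q$ of $K$ at $\theta^*$ as $G\dot k$, where $\dot k(x)$ is a fixed convex combination of the two one-sided derivatives of $\max_lk_l(\cdot,\gamma;x)$ at $\theta^*$. Put
\[
g=\{\dot k-h(\theta^*,\gamma)\}/\theta^*,\qquad D=(G_I-G)g,\qquad A=Q+\Delta(\theta^*).
\]
The function $g$ is a convex combination of the $\partial_\theta h_l$, so $0\le g\le b^2/2$. We have $A\ge Q_I$, $K_I(\theta^*)+s^2/2=\theta^*A$ and $G_I\dot k-A=\theta^*D$. As $G_I\dot k$ is a subgradient of $K_I$ at $\theta^*$, strong convexity gives, with $e=\hat\theta-\theta^*$,
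\[
0\ge\hat\theta(Q_I-A)\ge\theta^*De+ce^2/2\ge-(\theta^*D)^2/(2c).
\]
Outside an exponentially small event, $|D|\le c/4$. Then $|e|\le2\theta^*|D|/c\le\theta^*/2$, and hence
\[
0\le A-Q_I\le\bar\theta D^2/c .
\]
For $s=0$ this holds with $D=0$. Since $\sqrt I(T-A)=y+W_I(\theta^*,\gamma)$, equation \eqref{eq:sandwich} shows that, outside an exponentially small event,
\[
\{W_I(\theta^*,\gamma)-R\ge-y\}\subset\{\gamma^*_\alpha>\gamma\}\subset\{W_I(\theta^*,\gamma)+R>-y\},\qquad R=\frac{C(1+ID^2)}{\sqrt I}.
\]

We use Theorem 2.1 of \citet{chen2007}. Let $W=\sum_i\xi_i$ have variance $1$, where $\xi_i$ is a centered function of the $i$th of several independent variables. If $R_i$ does not involve the $i$th variable, the Kolmogorov distance of $W\pm R$ from $\mathrm N(0,1)$ is at most
\[
6.1\sum_i\EE|\xi_i|^3+\EE|WR|+\sum_i\EE|\xi_i(R-R_i)| .
\]
Apply this after dividing by $\sigma(\theta^*,\gamma)$, and form $R_i$ by deleting the $i$th centered term of $D$. Then $|\xi_i|\le C/\sqrt I$, $\EE R^2\le C/I$ and $\EE|R-R_i|\le C/I$. The bound is $O(I^{-1/2})$, uniformly on $\mathcal R$. Step 5 extends it to all levels. \qed

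\subsection{Proof of Theorem~\ref{thm:limits}}

We keep the notation above and take $\gamma_0$ below all the centerings. The set $\cD(\eta)$ is convex. It is compact by weak-$*$ compactness of the weights $\pi_l$ in $L^\infty(G)$, the gradients being dominated by $C(1+b^2)$. For $\eta\in\cB$ it lies in $[c,C]^2$. Its support function is
\[
\max_{\cD(\eta)}(v\theta/2+ad)=G\max_{l\in L(\eta)}\nabla h_l(\eta)^\top(\theta,d).
\]
Dominated convergence gives the directional derivatives of $H$, and the Lipschitz property makes them uniform in the direction:
\begin{equation}\label{eq:dir}
H\{\eta+(\theta,d)\}=H(\eta)+\max_{\cD(\eta)}(v\theta/2+ad)+o(|\theta|+|d|).
\end{equation}
For each $x$, $L(\eta';x)\subset L(\eta;x)$ when $\eta'$ is near $\eta$. Fatou's lemma applied to the support function shows that $\cD$ is upper semicontinuous: as $\eta'\to\eta$, limit points of $\cD(\eta')$ lie in $\cD(\eta)$.

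\smallskip\noindent\emph{Part (a).}
Insert \eqref{eq:dir} at $\eta_0=(0,\tg)$ into \eqref{eq:Q}. The optimizers before and after linearization are $O(|s|)$. We may interchange the optimizations over $\theta$ and $\cD_0$: for $s<0$ both are suprema, and for $s>0$ the minimax theorem applies. Therefore
\begin{equation}\label{eq:Qexp}
Q(\tg+d,s)=\mu+\max_{\cD_0}(ad+s\sqrt v)+o(|d|+|s|).
\end{equation}
Theorem~\ref{thm:uniform} now gives
\[
\PP\{\sqrt I(\gamma^*_\alpha-\tg)\le t\}\to\Phi\Big\{\max_{\cD_0}(at+z_\alpha\sqrt v)/\sigma\Big\},
\]
which is the distribution function of the right side of \eqref{eq:fixed}. It is normal exactly when the maximum is affine in $t$. The slopes of the maximum at $\pm\infty$ are the largest and smallest $a$ in $\cD_0$. By \eqref{eq:dir}, these are the one-sided derivatives of $H(0,\cdot)$ at $\tg$. This proves the criterion.

Now let $\cD_0$ be a single point. Equations \eqref{eq:sandwich} and \eqref{eq:between} do not use the convergence of $W_I$, and here $\theta^*,\hat\theta=O(I^{-1/2})$. So it suffices to show that $W_I(\eta)-W_I(\eta_0)=o_p(1)$ uniformly over $|\eta-\eta_0|\le C/\sqrt I$. For either partial derivative $\partial$, let $\bar g_\epsilon(x)$ and $\underline g_\epsilon(x)$ be the maximum and minimum of $\partial h_l(\eta;x)$ over $\|\eta-\eta_0\|_\infty\le\epsilon$ and $l\in L(\eta;x)$. They are upper and lower semicontinuous, respectively. Approximating them by continuous functions, Assumption~\ref{as:types} gives $G_I\bar g_\epsilon\le G\bar g_\epsilon+o_p(1)$ and $G_I\underline g_\epsilon\ge G\underline g_\epsilon-o_p(1)$. Since $\cD_0$ is a point, $G(\bar g_\epsilon-\underline g_\epsilon)\to0$ as $\epsilon\to0$. Hence the Lipschitz constant of $H_I-H$ on shrinking neighborhoods of $\eta_0$ is $o_p(1)$, as required.

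\smallskip\noindent\emph{The derivative of $Q$.}
Let $s>0$, $\gamma>\gamma_0$ and $Q(\gamma,s)<\mu+\delta$. The minimizer $\theta^*$ is unique by strong convexity, and hence continuous in $(\gamma,s)$. Put $v^\circ=(s/\theta^*)^2$ and
\[
\mathcal A(\gamma,s)=\{a:(v^\circ,a)\in\cD(\theta^*,\gamma)\}.
\]
This interval is nonempty, by \eqref{eq:dir} and the optimality of $\theta^*$. We claim that for $e=\pm1$, as $\epsilon\downarrow0$,
\begin{equation}\label{eq:Qder}
Q(\gamma+\epsilon e,s)=Q(\gamma,s)+\epsilon\max_{a\in\mathcal A(\gamma,s)}ae+o(\epsilon).
\end{equation}

For the upper bound, evaluate the objective at $\theta^*+\epsilon t$. By \eqref{eq:dir}, the upper limit of the difference quotient is at most $\max_{\cD(\theta^*,\gamma)}\{(v-v^\circ)t/2+ae\}$. By the minimax theorem, the infimum of this over $t\in\mathbb R$ is $\max_{\mathcal A}ae$.

For the lower bound, let $\pi$ represent $(v^\circ,a)$, and put $H_\pi=G\sum_l\pi_lh_l$ and $K_\pi=\theta H_\pi$. Then $H_\pi$ is continuously differentiable, and $H_\pi\le H$ with equality at $(\theta^*,\gamma)$. The $\theta$-derivative of $H_\pi+s^2/(2\theta)$ has the sign of $\theta K_\pi'-K_\pi-s^2/2$. This expression is nondecreasing and vanishes at $\theta^*$, so $\theta^*$ is also a minimizer for $H_\pi$. With $\theta_\epsilon=\theta^*(\gamma+\epsilon e,s)\to\theta^*$,
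\[
Q(\gamma+\epsilon e,s)\ge H_\pi(\theta_\epsilon,\gamma)+\frac{s^2}{2\theta_\epsilon}+\epsilon ae+o(\epsilon)\ge Q(\gamma,s)+\epsilon ae+o(\epsilon).
\]
This proves \eqref{eq:Qder}.

For $s>0$, $Q(\gamma,s)=\mu$ is equivalent to $\Lambda(\gamma)=s^2/2$, and then $\theta^*=\theta_\gamma$. So with $s_I=z_{\alpha_I}/\sqrt I$ we have $Q(\tg_I,s_I)=\mu$. Since $Q$ is Lipschitz in $\gamma$, it is the integral of its derivative. To prove $\sqrt I\{Q(\tg_I+t/\sqrt I,s_I)-\mu\}\to at$, it is therefore enough to show that
\begin{equation}\label{eq:goal}
a_I\to a\quad\text{whenever}\quad a_I\in\mathcal A(\gamma_I,s_I)\ \text{ and }\ \gamma_I=\tg_I+O(I^{-1/2}).
\end{equation}
Theorem~\ref{thm:uniform} then gives a centered normal limit with standard deviation $\lim\sigma_{\tg_I}/a$.

\smallskip\noindent\emph{Part (b).}
Let $\rho=\max_{\cD_0}\sqrt v/a$. If two distinct points of $\cD_0$ had $v=\rho^2a^2$, their midpoint would have $v>\rho^2a^2$. So the maximizer is unique.

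Take $\gamma_I$ and $a_I$ as in \eqref{eq:goal}, and let $d_I=\gamma_I-\tg$, $\theta_I=\theta^*(\gamma_I,s_I)$ and $v_I=(s_I/\theta_I)^2$. Here $s_I\to0$ and $\sqrt Is_I\to\infty$, so $Q(\gamma_I,s_I)=\mu+o(s_I)$. By \eqref{eq:Qcrude}, $d_I=O(s_I)$, and then \eqref{eq:Qexp} gives $d_I/s_I\to-\rho$. Also $\theta_I=O(s_I)$.

Let $\pi_I$ represent $(v_I,a_I)$. The gradients of the $H_\pi$ are equicontinuous in $\eta$, uniformly in $\pi$, by dominated convergence. Also $H_{\pi_I}(0,\tg)\le\mu$. Expanding around $(\theta_I,\gamma_I)$ gives
\[
Q(\gamma_I,s_I)=H_{\pi_I}(\theta_I,\gamma_I)+\frac{s_I^2}{2\theta_I}\le\mu+a_Id_I+s_I\sqrt{v_I}+o(s_I).
\]
Divide by $s_I$. Every limit point $(v,a)$ of $(v_I,a_I)$ satisfies $\sqrt v\ge\rho a$, and it lies in $\cD_0$ by upper semicontinuity. So it equals $(v_*,a_*)$, which proves \eqref{eq:goal} with $a=a_*$.

\smallskip\noindent\emph{Part (c).}
Here $s_I\to s=\sqrt{2r}$ and $\tg_I\to\gamma_r$. For $\gamma$ near $\gamma_r$, put $r'=\Lambda(\gamma)$. Then
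\[
Q(\gamma,s)-Q(\gamma_r,s)=Q(\gamma,\sqrt{2r})-Q(\gamma,\sqrt{2r'}).
\]
The right side lies between $(r-r')/\theta^*(\gamma,s)$ and $(r-r')/\theta_\gamma$, and both denominators tend to $\theta_{\gamma_r}>0$. By \eqref{eq:Qder}, $\Lambda$ has one-sided derivatives at $\gamma_r$, and $\mathcal A(\gamma_r,s)=[a_-,a_+]$.

A function with finite one-sided derivatives everywhere has at most countably many corners, so $a_+=a_-$ for all but countably many $r$. For pairs, $\cD$ is always a point. When $a_+=a_-$, upper semicontinuity of $\cD$ and continuity of $\theta^*$ give \eqref{eq:goal}.

Finally, if $\alpha_I=e^{-rI}$, then $s_I=s+O(I^{-1}\log I)$. Near $(\gamma_r,s)$, $Q$ is Lipschitz in its second argument because $\theta^*$ stays away from zero. By \eqref{eq:Qder} and Theorem~\ref{thm:uniform},
\[
\PP\{\sqrt I(\gamma^*_{\alpha_I}-\gamma_r)\le t\}\to\Phi\{\max(a_+t,a_-t)/\sigma_{\gamma_r}\},
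\]
which is the stated law. \qed

\subsection{Proof of Proposition~\ref{prop:classes}}

(i) Assumption~\ref{as:types} follows from the law of large numbers. On a compact rectangle, take a grid of mesh $\epsilon$ in $\gamma$. For each grid value, choose $O(\epsilon^{-2})$ values of $\theta$ between which the bounded, continuous, nondecreasing function $G\{b\,h(\theta,\gamma)\}$ rises by at most $\epsilon^2$. Recall that $h$ is monotone in $\theta$, that $|h|\le b$, and that $h$ is $Mb$-Lipschitz in $\gamma$. We obtain $O(\epsilon^{-3})$ brackets of $L^2(G)$-size $O(\epsilon)$. So the class is Donsker \citep[Theorem 19.5]{vaart1998}. The limit is continuous because $\eta\mapsto h(\eta;\cdot)$ is continuous in $L^2(G)$.

(ii) Transform $V_i$ to a uniform variable $U_i$. Let $\hat U_i=\mathrm{rank}(V_i)/(I+1)$ and $\xi_i=(n_i,m_i,\varphi_i,Z_i)$. Then $\sqrt I\max_i|\hat U_i-U_i|=O_p(1)$, and Assumption~\ref{as:types} follows with $G$ the law of $(n,m,\psi(U)\varphi)$. Define
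\[
f_\eta(u,\xi)=\psi(u)\varphi^\top Z-h\{\eta;(n,m,\psi(u)\varphi)\}.
\]
Then $W_I(\eta)$ is the empirical process of $f_\eta(U_i,\xi_i)$, which is covered by (i), plus
\[
J_I(\eta)=I^{-1/2}\sum_i\{f_\eta(\hat U_i,\xi_i)-f_\eta(U_i,\xi_i)\}.
\]

Fix $\eta$ and $\xi$. The functions $\lambda\mapsto h_l\{\eta;(n,m,\lambda\varphi)\}$ are analytic. So two of them are either identical or agree at finitely many points of the range of $\psi$. Moreover, $\psi'=0$ almost everywhere on the preimage of a finite set. Hence, for almost every $u$, all maximizing indices $l$ give the same derivative in $u$. At such $u$, the quotient $\{f_{\eta'}(u',\xi)-f_{\eta'}(u,\xi)\}/(u'-u)$ converges to a limit $\dot f_\eta(u,\xi)$ as $(\eta',u')\to(\eta,u)$.

Let $\omega_{\eta,\epsilon}(u,\xi)$ be the supremum of the error in this convergence over $|\eta'-\eta|,|u'-u|\le\epsilon$. The quotients are bounded, so $\EE\,\omega_{\eta,\epsilon}(U,\xi)\to0$ as $\epsilon\to0$. With probability tending to one,
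\begin{equation}\label{eq:rankrem}
\sup_{|\eta'-\eta|\le\epsilon}\Big|J_I(\eta')-I^{-1/2}\sum_i\dot f_\eta(U_i,\xi_i)(\hat U_i-U_i)\Big|
\le\sqrt I\max_i|\hat U_i-U_i|\cdot\frac1I\sum_i\omega_{\eta,\epsilon}(U_i,\xi_i).
\end{equation}
The first factor on the right is $O_p(1)$ and does not depend on $\eta$. The second converges to its mean. Covering a compact rectangle by finitely many balls on which this mean is small proves that $J_I$ is asymptotically equicontinuous.

Up to $O(I^{-1/2})$, the linear term in \eqref{eq:rankrem} is $\sqrt I$ times a centered $U$-statistic with a bounded kernel. Its H\'ajek projection is $I^{-1/2}\sum_ig_\eta(U_i)$, where $g_\eta(t)=\EE[\dot f_\eta(U,\xi)\{1(t\le U)-U\}]$. This gives convergence of the finite-dimensional distributions, with
\begin{equation}\label{eq:rankvar}
\mu=\EE\{\psi(U)\varphi^\top Z\},\qquad\sigma^2(\eta)=\Var\{f_\eta(U,\xi)+g_\eta(U)\}.
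\end{equation}
Together with equicontinuity, this proves the proposition. \qed

\subsection{Proof of Corollaries~\ref{cor:ties} and \ref{cor:pairs}}

For Corollary~\ref{cor:ties}, let $t_1\le\dots\le t_n$ be the values of $q^\top\zeta$, with $t_1<t_n$. After relabeling, candidate $l$ gives weight $1$ to the first $l$ values and weight $\Gamma=e^{\tg}>1$ to the rest. The largest mean $e=h(0,\tg;x)$ lies in $(t_1,t_n)$ and solves $\Gamma\sum_j(t_j-e)_+=\sum_j(e-t_j)_+$. Candidate $l$ attains it exactly when $t_l\le e\le t_{l+1}$, and then
\[
\partial_\gamma h_l=\frac{\Gamma\sum_j(t_j-e)_+}{l+\Gamma(n-l)} .
\]
This is strictly increasing in $l$. So the maximizing candidates have different slopes exactly when $e$ equals some $t_j$. Apply Theorem~\ref{thm:limits}(a).

For Corollary~\ref{cor:pairs}, the normal limit follows from Theorem~\ref{thm:limits}(b) and the delta method. With $v=\nu_2\kappa(1-\kappa)$, dominated convergence gives, locally uniformly in $\kappa$,
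\[
H(\theta,\gamma)=\kappa+v\theta/2+\nu_3\kappa(1-\kappa)(1-2\kappa)\theta^2/6+o(\theta^2).
\]
Stationarity, $2\theta^{*2}\partial_\theta H=s^2$, gives $\theta^*\sim s/\sqrt v$. Using $v\theta^*/2+s^2/(2\theta^*)\ge s\sqrt v$ for a lower bound and the choice $\theta=s/\sqrt v$ for an upper bound, we get
\[
Q(\gamma,s)=\kappa+s\sqrt{\nu_2\kappa(1-\kappa)}+(1-2\kappa)\frac{\nu_3}{6\nu_2}s^2+o(s^2).
\]
Solving $Q=\mu$ for $\kappa$ gives \eqref{eq:center}. When the coefficient of $s^2$ is nonzero, that term is $o(I^{-1/2})$ exactly when $z_{\alpha_I}^2=o(\sqrt I)$. Since $z_\alpha^2\sim2\log(1/\alpha)$, the last claim follows. \qed

\end{document}
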